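\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\Pr}{\operatorname{\mathbb{P}}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\Cov}{\operatorname{\mathsf{Cov}}}
\newcommand{\prob}{\xrightarrow{\ \mathrm{p}\ }}
\newcommand{\distr}{\xrightarrow{\ \mathrm{d}\ }}

\title{On the singular limit of sample central moments:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the $k$th sample central moment from a \emph{singular}
distribution, that is, one for which the usual normal limit has variance zero.
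Afendras, Papadatos and Piperigou proved that $n$ times the estimation error
then converges in distribution to an explicit linear combination of two
independent chi-square variables. We give a short, self-contained proof of
their theorem. The error is, to leading order, a product of two sample means,
and the theorem follows from the bivariate central limit theorem and the
identity $(x+y)(x-y)=x^2-y^2$. Finally, we show that the limit is never
degenerate, and that a single chi-square term occurs exactly when the parent
distribution is two-valued.
\end{abstract}

\section{Introduction}
\label{sec.intro}

Fix an integer $k\ge2$, and suppose that the $k$th central moment of a
distribution is estimated by the corresponding moment of a random sample of
size $n$. When $2k$ moments exist, $\sqrt n$ times the estimation error has a
normal limit \citep[see, e.g.,][Chapter~28]{Cramer1946}. For certain parent
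distributions this limit is the point mass at zero, and the error has to be
examined on the scale $1/n$.

The general theory of such second order limits goes back to
\citet{vonMises1947}; see also \citet[Chapters~5 and~6]{Serfling1980}. It leads
to weighted sums of chi-square variables, the weights being the eigenvalues of
an integral operator.

\citet{Abbasi2008} followed the eigenvalue approach for the unbiased
estimators of the central moments of orders $2$, $3$ and $4$, and worked out
the limits for some symmetric two-valued and three-valued distributions.

\citet{APP2018} named the exceptional distributions \emph{singular}. Their main
result, Theorem~4 of that paper, gives the second order limit for every $k$ and
every singular distribution, with weights expressed through the central moments
of the parent. The purpose of this note is to prove that theorem by a simpler
argument.

Section~\ref{sec.notation} fixes the notation, and Section~\ref{sec.motivation}
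compares our argument with the original one. In Section~\ref{sec.singular} we
expand the sample central moment and read off the condition for singularity.
The theorem is proved in Section~\ref{sec.limit}, where it is followed by a
corollary and two examples. The Appendix contains a computation that is needed
only for the corollary.

\section{Notation and Terminology}
\label{sec.notation}

Throughout, $k\ge2$ is fixed and $X,X_1,X_2,\ldots$ are independent, identically
distributed and non-degenerate, with $\E|X|^{2k}<\infty$. We write
\[
\mu\doteq\E(X),\qquad U\doteq X-\mu,\qquad \mu_j\doteq\E(U^j),\qquad
\sigma^2\doteq\mu_2>0,
\]
so that $\mu_0=1$ and $\mu_1=0$. For a random variable of the form $Y=h(X)$, the
symbol $\bar Y_n$ stands for the sample mean $n^{-1}\sum_{i=1}^n h(X_i)$. The
sample moments about $\mu$ and the $k$th sample central moment are
\[
m_{j,n}\doteq\frac1n\sum_{i=1}^n(X_i-\mu)^j\quad(j=0,\ldots,k),
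\qquad
M_{k,n}\doteq\frac1n\sum_{i=1}^n(X_i-\bar X_n)^k .
\]
Besides $U$, we use two further random variables with mean zero and finite
variance:
\begin{equation}
\label{LV}
L\doteq U^k-\mu_k-k\mu_{k-1}U,\qquad
V\doteq U^{k-1}-\mu_{k-1}-cU,\qquad\text{where } c\doteq\tfrac12(k-1)\mu_{k-2}.
\end{equation}

Limits are taken as $n\to\infty$, and $Z_1,Z_2$ denote independent standard
normal variables. The limit theorems that we use are the law of large numbers,
Slutsky's theorem, the continuous mapping theorem, and the central limit theorem
in dimensions one and two \citep[Chapter~2]{vdVaart1998}. The last one says that
if a random vector has mean zero and a finite covariance matrix $\Sigma$,
invertible or not, then $\sqrt n$ times the average of $n$ independent copies
converges in distribution to $N(0,\Sigma)$.

\section{Motivation and our contributions}
\label{sec.motivation}

The proof of \citet{APP2018}, which is the only one known to us for general $k$,
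regards $M_{k,n}$ as a function of the $k$ variables $m_{1,n},\ldots,m_{k,n}$.
The \emph{delta}-method identifies the singular case (their Proposition~1). A
second order \emph{delta}-method (Lemma~5), together with the gradient and the
$k\times k$ Hessian of this function, gives a quadratic form in correlated
normal variables (Theorem~3). The form is rewritten as
$\alpha Z_1^2+\beta Z_1Z_2$, and its law is identified by evaluating a moment
generating function as a double integral (Proposition~4). The constants of the
theorem then come out of simplifying $\sqrt{\alpha^2+\beta^2}$.

The present note contributes the following.
\begin{enumerate}
\item
We factorize the error before passing to the limit. Under singularity,
$\mu_k-M_{k,n}$ equals $k\bar U_n\bar V_n$ up to a negligible term, and the two
constants of the theorem are simply $\Cov(U,V)$ and $\Var(V)$. One expansion
thus replaces both \emph{delta}-methods, and there is no Hessian, generating
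function or eigenvalue to compute.
\item
The same factorization determines the type of the limit from the number of
supporting points, by the equality case of the Cauchy--Schwarz inequality. We
also check that the limit is never zero, so that $n$ is always the exact rate.
\end{enumerate}

Two of the ingredients are not new. The binomial expansion of $M_{k,n}$ is the
classical route to its asymptotic normality. It is also known that a product of
two centered, jointly normal variables is distributed as a difference of
multiples of independent chi-square variables. This is Corollary~4 of
\citet{APP2018}, deduced there from the generating function but not used for the
main theorem; see also \citet[Section~2.5]{Gaunt2021}. We obtain it within the
proof by the familiar polarization argument.

\section{The singular distributions}
\label{sec.singular}

We begin with an expansion that holds whether or not $X$ is singular.

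\begin{lemma}
\label{lem.expansion}
With $L$ and $V$ as in \eqref{LV},
\begin{equation}
\label{expansion}
M_{k,n}-\mu_k=\bar L_n-k\,\bar U_n\bar V_n+o_p(1/n).
\end{equation}
\end{lemma}

\begin{proof}
We have $X_i-\bar X_n=(X_i-\mu)-\bar U_n$, $\bar U_n=O_p(1/\sqrt n)$ and
$m_{j,n}\prob\mu_j$. Since $\binom k2\mu_{k-2}=kc$, the binomial formula gives
\[
M_{k,n}=\sum_{j=0}^k\binom kj(-\bar U_n)^j\,m_{k-j,n}
=m_{k,n}-k\bar U_n\,(m_{k-1,n}-c\bar U_n)+o_p(1/n).
\]
Now substitute $m_{k,n}=\bar L_n+\mu_k+k\mu_{k-1}\bar U_n$ and
$m_{k-1,n}-c\bar U_n=\bar V_n+\mu_{k-1}$.
\end{proof}

The next definition, and the criterion that follows it, are those of
\citet[Definition~2 and equation~(7)]{APP2018}.

\begin{definition}
The random variable $X$ is \emph{singular of order $k$} if
$\sqrt n\,(M_{k,n}-\mu_k)\prob0$.
\end{definition}

\begin{proposition}
\label{prop.singular}
$X$ is singular of order $k$ if and only if $L=0$ almost surely.
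\end{proposition}

\begin{proof}
Since $\sqrt n\,\bar U_n=O_p(1)$ and $\bar V_n\prob0$, \eqref{expansion} yields
\[
\sqrt n\,(M_{k,n}-\mu_k)=\sqrt n\,\bar L_n+o_p(1)\distr N\bigl(0,\E(L^2)\bigr).
\qedhere
\]
\end{proof}

\section{Limiting distribution under singularity}
\label{sec.limit}

For a singular distribution only the product survives in \eqref{expansion}, and
this gives the main result.

\begin{theorem}[{\citealp[Theorem~4]{APP2018}}]
\label{theo.main}
Let $X$ be singular of order $k\ge2$, and set
\begin{align*}
\alpha_k&\doteq\mu_k-\tfrac12(k-1)\sigma^2\mu_{k-2},\\
\theta_k&\doteq\mu_{2k-2}-\mu_{k-1}^2
 -(k-1)\mu_{k-2}\left[\mu_k-\tfrac14(k-1)\sigma^2\mu_{k-2}\right].
\end{align*}
Then
\begin{equation}
\label{limit}
n(\mu_k-M_{k,n})\distr
\frac k2\left(\sigma\sqrt{\theta_k}+\alpha_k\right)Z_1^2
-\frac k2\left(\sigma\sqrt{\theta_k}-\alpha_k\right)Z_2^2 .
\end{equation}
\end{theorem}

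\begin{proof}
By Lemma~\ref{lem.expansion} and Proposition~\ref{prop.singular},
\begin{equation}
\label{product}
n(\mu_k-M_{k,n})=k\,(\sqrt n\,\bar U_n)(\sqrt n\,\bar V_n)+o_p(1).
\end{equation}
From \eqref{LV},
\begin{equation}
\label{cov}
\begin{gathered}
\E(U^2)=\sigma^2,\qquad \E(UV)=\mu_k-c\sigma^2=\alpha_k,\\
\E(V^2)=\mu_{2k-2}-\mu_{k-1}^2-2c\mu_k+c^2\sigma^2=\theta_k .
\end{gathered}
\end{equation}
The Cauchy--Schwarz inequality gives $|\alpha_k|\le\sigma\sqrt{\theta_k}$, so
there are real numbers $a,b$ with
\begin{equation}
\label{ab}
a^2+b^2=1,\qquad \sigma\sqrt{\theta_k}\,(a^2-b^2)=\alpha_k .
\end{equation}
The centered normal vector
$\bigl(\sigma(aZ_1+bZ_2),\ \sqrt{\theta_k}\,(aZ_1-bZ_2)\bigr)$ has the same
covariance matrix as $(U,V)$, and is therefore the limit in distribution of
$(\sqrt n\,\bar U_n,\sqrt n\,\bar V_n)$. Multiplying its two coordinates, we get
from \eqref{product}
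\[
n(\mu_k-M_{k,n})\distr k\sigma\sqrt{\theta_k}\,\bigl(a^2Z_1^2-b^2Z_2^2\bigr).
\]
By \eqref{ab}, this is \eqref{limit}.
\end{proof}

The proof of the theorem is now complete, and we turn to the form of the limit.
By \eqref{cov},
\[
\sigma^2\theta_k-\alpha_k^2=\sigma^2(\mu_{2k-2}-\mu_{k-1}^2)-\mu_k^2 ,
\]
so a weight in \eqref{limit} vanishes precisely when
$\mu_k^2=\sigma^2(\mu_{2k-2}-\mu_{k-1}^2)$. This recovers Corollary~5 of
\citet{APP2018}. They also proved the first assertion below (their
Proposition~3), and noted that the moment condition holds for the two-valued
singular distributions and fails for the symmetric three-valued ones. Reading
the condition as a case of equality in the Cauchy--Schwarz inequality settles
all cases at once.

\begin{corollary}
\label{cor.type}
A singular random variable $X$ of order $k$ takes two or three values, the
latter being possible only for odd $k$.
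\begin{enumerate}
\item[\rm(a)]
If $X$ is two-valued, then $n(\mu_k-M_{k,n})\distr k\alpha_kZ_1^2$, and
$\alpha_k\ne0$.
\item[\rm(b)]
If $X$ is three-valued, then both numbers $\sigma\sqrt{\theta_k}\pm\alpha_k$ are
strictly positive.
\end{enumerate}
In particular, the limit in \eqref{limit} is never degenerate.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop.singular}, $U$ is supported by the real zeros of
$u^k-k\mu_{k-1}u-\mu_k$. The derivative of this polynomial has one real zero for
even $k$ and at most two for odd $k$, so the first assertion follows from
Rolle's theorem.

By \eqref{cov}, $|\alpha_k|=\sigma\sqrt{\theta_k}$ if and only if $V$ is almost
surely a constant multiple of $U$, that is, if and only if $u^{k-1}$ agrees with
an affine function on the support of $U$. On two points this is automatic, and
\eqref{limit} reduces to the limit in (a). On three points it is impossible,
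because $k$ is then odd and $u^{k-1}$ is strictly convex; this proves (b). That
$\alpha_k\ne0$ in (a) is verified in the Appendix.
\end{proof}

For example, let $k$ be even and $\Pr(X=\pm1)=1/2$. Then $L=0$ and
$V=\frac12(3-k)U$, whence
\[
n(1-M_{k,n})\distr\tfrac12k(3-k)Z_1^2 .
\]
Next, let $k$ be odd, $\Pr(X=\pm\sqrt k)=1/(2k)$ and $\Pr(X=0)=1-1/k$. Then
$L=0$, $\mu_k=c=\alpha_k=0$ and $\theta_k=\Var(X^{k-1})=(k-1)k^{k-3}$. Hence, in
agreement with \citet{APP2018},
\[
nM_{k,n}\distr\tfrac12\sqrt{k-1}\;k^{(k-1)/2}\,\bigl(Z_1^2-Z_2^2\bigr).
\]

\appendix
\section*{Appendix: Proofs}

\begin{proof}[Proof that $\alpha_k\ne0$ in Corollary~\ref{cor.type}{\rm(a)}]
A change of scale affects neither singularity nor the vanishing of $\alpha_k$.
We may therefore assume that $U$ takes the values $1$ and $-t$ for some $t>0$,
necessarily with probabilities $t/(1+t)$ and $1/(1+t)$. With
$s\doteq(-t)^{k-2}$ we have
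\[
\sigma^2=t,\qquad \mu_{k-2}=\frac{t+s}{1+t},\qquad
\mu_{k-1}=\frac{t(1-s)}{1+t},\qquad \mu_k=\frac{t(1+ts)}{1+t}.
\]
On the event $\{U=1\}$, the relation $L=0$ reads $1=\mu_k+k\mu_{k-1}$, which
rearranges to
\begin{equation}
\label{app1}
(k-1)\,t(1-s)=(1-t)(1+ts).
\end{equation}
Suppose that $\alpha_k=0$, that is,
\begin{equation}
\label{app2}
2(1+ts)=(k-1)(t+s).
\end{equation}
Eliminating $1+ts$ between \eqref{app1} and \eqref{app2} gives
$2t(1-s)=(1-t)(t+s)$, or $(1+t)(t-s)=0$. Thus $(-t)^{k-2}=t$, which forces $k$
to be even and $s=t=1$. But then \eqref{app2} gives $k=3$, a contradiction.
\end{proof}

\end{document}
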